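\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prp}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\U}{\hat\theta^{\rm U}}
\newcommand{\ut}{\underline\tau}
\newcommand{\ot}{\overline\tau}
\newcommand{\cT}{\overline\Theta}
\newcommand{\M}{\mathcal M}
\newcommand{\En}{\mathcal E}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof#1.}\ \ }
\newcommand{\epf}{\hfill$\Box$\medskip}

\begin{document}
\title{The Critical Dimension of Stein's Phenomenon in\\ Multivariate Power Series Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power series families are the exponential families of count vectors, and they include the Poisson and negative multinomial models.
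We ask from which dimension on the UMVU estimator of the parameter vector is inadmissible under the standardized squared error loss, when nothing is assumed about the dependence among the counts.
For families with regular tails, which include those with an elementary generating function, the answer is four.
It is not three: we give an explicit three-dimensional family in which the UMVU estimator is admissible.
When the parameter space is bounded, the UMVU estimator is admissible if and only if the dimension is at most two and the reciprocal coefficients form a moment sequence.
Finally, without regularity, we determine the critical dimension exactly in terms of a tail index. It tends to infinity as the index approaches that of the Poisson distribution.
\end{abstract}

\section{Introduction}
For location parameters, Brown (1966) showed that Stein's phenomenon occurs from dimension three on, almost regardless of the distribution.
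For counts, the theory has been built one class of models at a time.
Clevenson and Zidek (1975) treated independent Poisson variables under the standardized squared error loss.
Hudson (1978), Hwang (1982a, 1982b), and Ghosh, Hwang, and Tsui (1983) treated independent observations from discrete exponential families.
Dependent counts were studied by Tsui (1986) and Chou (1991).
Hamura and Kubokawa (2020) constructed empirical and hierarchical Bayes estimators that dominate the UMVU estimator of negative multinomial probability vectors, and Hamura (2020) extended their results to unbalanced samples.

These results come from solving a difference inequality, which requires some knowledge of the form of the probability function.
They suggest that the phenomenon is due to the dimension alone, but they do not decide whether this is so.
This paper decides it for the standardized squared error loss.

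Let $\mathbb N_0=\{0,1,\dots\}$, and let $X$ have probability mass function
\begin{align}
P_\theta(X=x)=\frac{a(x)\theta^x}{g(\theta)},\qquad g(\theta)=\sum_{x\in\mathbb N_0^d}a(x)\theta^x, \label{eq:model}
\end{align}
where $\theta^x=\prod_{i=1}^d\theta_i^{x_i}$ and $a(x)>0$ for all $x\in\mathbb N_0^d$.
The parameter space $\Theta$ is the interior of $\{\theta\in(0,\infty)^d: g(\theta)<\infty\}$ and is assumed to be nonempty. Its closure in $\mathbb R^d$ is $\cT$.
The sum of $r$ independent observations again has the form (\ref{eq:model}), with $g^r$ in place of $g$.
We estimate $\theta$ under the loss
\begin{align}
L(\delta,\theta)=\sum_{i=1}^d\frac{(\delta_i-\theta_i)^2}{\theta_i},\qquad \delta\in\mathbb R^d. \label{eq:loss}
\end{align}
Write $e_i$ for the $i$th unit vector and $|x|=\sum_i x_i$, and put
\[
c_i(x)=a(x)/a(x+e_i).
\]
Functions on $\mathbb N_0^d$ are taken to be zero outside $\mathbb N_0^d$. The UMVU estimator is then $\U_i(x)=c_i(x-e_i)$.

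The tails of the family are measured by the Cram\'er transform
\[
I(y)=\sup_{\theta\in\Theta}\Big\{\sum_{i=1}^d y_i\log\theta_i-\log g(\theta)\Big\},\qquad y\in[0,\infty)^d.
\]
This function is convex, is bounded below by an affine function, and satisfies $I(x)\le-\log a(x)$ on $\mathbb N_0^d$.
For a nonempty $T\subset\{1,\dots,d\}$, let $1_T=\sum_{i\in T}e_i$ and define the tail indices
\begin{align}
\ut(T)=\liminf_{t\to\infty}\frac{I(t1_T)}{t\log t},\qquad
\ot(T)=\limsup_{t\to\infty}\frac{I(t1_T)}{t\log t}. \label{eq:tau}
\end{align}
They lie in $[0,\infty]$. By convexity they are unchanged if $t$ is restricted to the integers.
They do not depend on the sample size, because $g^r$ has Cram\'er transform $rI(y/r)$.
We say that the family has {\it regular tails} if $\ut(T)=\ot(T)$ for every $T$, and we then write $\tau(T)$ for the common value.
For independent Poisson variables $\tau(T)=|T|$. If $\Theta$ is bounded, as in the negative multinomial case, then $\tau(T)=0$.

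In Section \ref{sec:improve}, we give two ways of improving on $\U$.
The first applies when $\U$ is not a generalized Bayes estimator.
The second shrinks $\U$ along a random lattice path.
Together they show that admissibility forces an inequality between tail indices.

Section \ref{sec:critical} contains the main results.
{\it In every family with regular tails, $\U$ is inadmissible when $d\ge4$, and four cannot be replaced by three.}
For bounded $\Theta$ we give a necessary and sufficient condition for admissibility.
For general tails we show that $\U$ is inadmissible if $\max_i\ot(\{i\})<(d-2)/(d-1)$, and that this threshold is exact for every $d\ge3$.

Our tools have well-known sources.
Brown and Farrell (1985) showed that admissible estimators in power series families are stepwise generalized Bayes, and Theorem \ref{thm:moment} is a constructive form of this principle for $\U$.
The connection between admissibility and recurrence is due to Brown (1971) and, for counts, to Johnstone (1984, 1986). Li and Komaki (2026) recently used it to find the critical dimension for prediction in gamma models.
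Theorem \ref{thm:path} combines this connection with the method of random paths for proving transience (Lyons and Peres, 2016, Chapter 2).
The admissibility proofs use the method of Blyth (1951).
What is new is the tail inequality, the resulting critical dimensions, and the families that attain them.
The setting matters: there is no Stein phenomenon on finite sample spaces (Gutmann, 1982), and Chou (1991) proved admissibility of $\U$ in certain families under the unweighted squared error loss.

Section \ref{sec:ex} applies the results to some standard models. All proofs are collected in the Appendix.

\section{Improving on the UMVU Estimator}
\label{sec:improve}
Under the prior $g(\theta)\mu(d\theta)$ and the loss (\ref{eq:loss}), the Bayes estimate of $\theta_i$ at $x+e_i$ is $\int\theta^{x+e_i}d\mu/\int\theta^xd\mu$.
Hence $\U$ is a generalized Bayes estimator, with mass allowed on the boundary, when there is a measure $\mu$ on $\cT$ such that
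\begin{align}
\frac1{a(x)}=\int_{\cT}\theta^x\,\mu(d\theta)\qquad\text{for all }x\in\mathbb N_0^d. \label{eq:M}
\end{align}

\begin{thm}
\label{thm:moment}
Suppose that no measure satisfies (\ref{eq:M}).
Then $\U$ can be changed at finitely many sample points so that its risk decreases strictly at every $\theta$ where it is finite.
\end{thm}

Next, let $Z_0=0,Z_1,Z_2,\dots$ be any random sequence whose increments lie in $\{e_1,\dots,e_d\}$, and let
\[
q_i(x)=P(Z_{|x|}=x,\ Z_{|x|+1}=x+e_i),\qquad
\ep_n=\max_{|x|=n}\ \max_{1\le i\le d}\frac{q_i(x)}{c_i(x)}.
\]

\begin{thm}
\label{thm:path}
Suppose that $S=\sum_{n\ge0}\ep_n<\infty$. Then the nonnegative estimator
\begin{align}
\hat\theta_i(x)=\U_i(x)-\frac{\ep_0+\dots+\ep_{|x|-1}}{S^2}\,q_i(x-e_i),\qquad i=1,\dots,d, \label{eq:path}
\end{align}
has strictly smaller risk than $\U$ at every $\theta$ where the risk of $\U$ is finite.
\end{thm}

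\noindent
In both theorems $\U$ is inadmissible, since an estimator whose risk is infinite everywhere is dominated by a constant.

Theorem \ref{thm:path} needs lower bounds on $c_i(x)$, and none are available for arbitrary coefficients.
By Theorem \ref{thm:moment}, however, we may assume (\ref{eq:M}), and this supplies the missing structure.

\begin{lem}
\label{lem:convex}
Suppose that (\ref{eq:M}) holds. Then $c_i(x)$ is nondecreasing in $x_i$, and
\[
I(x)\le-\log a(x)\le I(x)+(|x|+d)\log2\qquad\text{for all }x\in\mathbb N_0^d.
\]
\end{lem}

Sending the path along the diagonal of a face of the orthant now gives the basic inequality of the paper.

\begin{prp}
\label{prp:tail}
Suppose that $\U$ is admissible.
\begin{enumerate}
\item[(i)] For every $i$, we have $\ut(\{i\})\le1$.
\item[(ii)] If $|T|\ge2$ and $\ot(\{j\})<\infty$ for all $j\in T$, then
\begin{align}
\ut(T)\le2-|T|+\max_{i\in T}\ot(T\setminus\{i\}). \label{eq:tail}
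\end{align}
\end{enumerate}
\end{prp}

\section{The Critical Dimension}
\label{sec:critical}
We treat families with regular tails (Section \ref{subsec:reg}), the subclass with a bounded parameter space (Section \ref{subsec:bdd}), and general families (Section \ref{subsec:irr}).

\subsection{Families with regular tails}
\label{subsec:reg}

\begin{thm}
\label{thm:four}
Suppose that the family has regular tails.
\begin{enumerate}
\item[(i)] If $d\ge4$, then $\U$ is inadmissible.
\item[(ii)] If $d=3$, then $\U$ is inadmissible unless, for some numbering of the coordinates,
\begin{align}
\tau(\{1\})=\tau(\{1,3\})=1\quad\text{and}\quad\tau(\{1,2,3\})=0. \label{eq:exc}
\end{align}
\end{enumerate}
\end{thm}

\noindent
The hypothesis of part (i) is only that finitely many limits exist, and it can often be verified without computing them.
Call a family {\it elementary} if $\Theta$ and the function $g$ on $\Theta$ are definable in the real field with exponentiation.
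This is the case when $g$ is given by a formula built from constants, arithmetic operations, real powers, $\exp$, and $\log$, and $\Theta$ is given by finitely many inequalities between such formulas.

\begin{cor}
\label{cor:elem}
In every elementary family with $d\ge4$, the UMVU estimator is inadmissible at every sample size.
\end{cor}

The exceptional case (\ref{eq:exc}) does occur.

\begin{thm}
\label{thm:three}
Let $d=3$ and
\begin{align}
a(x)=\Big\{\frac{(|x|+2)!}{x_1!\,x_2!\,x_3!}\Big\}^2\Big/\int_1^\infty(t^{x_1-x_2}+t^{x_2-x_1})e^{-t}\,dt. \label{eq:three}
\end{align}
This family has regular tails, and $\U$ has finite risk and is admissible.
\end{thm}

\noindent
Thus the critical dimension for families with regular tails is exactly four.
In the family (\ref{eq:three}), at a typical point with $x_1>x_2$ and $|x|=n$, the ratios $c_1,c_3,c_2$ have orders $n,1,n^{-1}$.
These are the borderline conductances for recurrence of a random walk in dimensions one, two, and three.
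A fourth coordinate would need order $n^{-2}$.
The four exponents would then have a negative sum, which is incompatible with $\tau\ge0$.

\subsection{Bounded parameter spaces}
\label{subsec:bdd}
If $\Theta$ is bounded, the problem can be solved completely.

\begin{thm}
\label{thm:bdd}
Suppose that $\Theta$ is bounded. Then $\U$ is admissible if and only if $d\le2$ and (\ref{eq:M}) holds for some measure $\mu$.
\end{thm}

\noindent
The set $\Theta$ is bounded whenever each of the $d$ series $\sum_na(ne_i)t^n$ has a finite radius of convergence.
In that case $\U$ is inadmissible for $d\ge3$, whatever the coefficients off the axes may be.

\subsection{Families with irregular tails}
\label{subsec:irr}
Regularity cannot be omitted from Theorem \ref{thm:four} in any dimension. The next result shows exactly what remains true without it.

\begin{thm}
\label{thm:irr}
Let $d\ge3$.
\begin{enumerate}
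\item[(i)] If $\max_i\ot(\{i\})<(d-2)/(d-1)$, then $\U$ is inadmissible.
\item[(ii)] There is a family with $\max_i\ot(\{i\})=(d-2)/(d-1)$ in which $\U$ has finite risk and is admissible.
\end{enumerate}
\end{thm}

\noindent
The bound $\ot(\{i\})\le\ka$ holds, for instance, if $a(ne_i)\ge c^{n+1}/(n!)^\ka$ for some $c>0$.
Consider all families with $\max_i\ot(\{i\})\le\ka$, where $0\le\ka<1$.
In this class, inadmissibility is guaranteed exactly when
\[
d>\frac{2-\ka}{1-\ka}.
\]
The critical dimension is therefore three for $\ka<1/2$, four for $1/2\le\ka<2/3$, and so on.
At the Poisson value $\ka=1$, no dimension suffices.

\section{Examples}
\label{sec:ex}
Condition (\ref{eq:M}) gives $\int g(t\theta)\,d\mu=(1-t)^{-d}$ for $0<t<1$.
Since $\mu$ has mass $1/a(0)$, a simple necessary condition for admissibility is
\begin{align}
\sup_{\theta\in\Theta}g(t\theta)\ge a(0)(1-t)^{-d},\qquad 0<t<1. \label{eq:growth}
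\end{align}

(i) {\it Negative multinomial and related models.}
For the $N$ independent $m$-dimensional vectors of Hamura and Kubokawa (2020), we have $d=mN$, and the left side of (\ref{eq:growth}) is $(1-t)^{-rN}$.
So (\ref{eq:M}) requires $r\ge m$. In that case it holds for a product of Dirichlet measures, which lie on the outer face of the simplex when $r=m$.
Theorem \ref{thm:bdd} thus reduces to the conditions $mN\le2$ and $r\ge m$.
The same theorem gives inadmissibility for $d\ge3$ in every multivariate negative binomial family $g=Q^{-r}$ with positive coefficients, where $r>0$ and $Q$ is a polynomial that is affine in each variable.

(ii) {\it Bounded generating functions.}
If $g$ is bounded on $\Theta$, then (\ref{eq:growth}) fails and $\U$ is inadmissible even for $d=1$.
An example is the Poisson--inverse Gaussian family $g(\theta)=\exp\{-\alpha(1-\theta)^{1/2}\}$ with $\alpha>0$.

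(iii) {\it Multivariate Poisson and Hermite models.}
Let $g=e^Q$, where $Q$ is a polynomial of degree $p$ with nonnegative coefficients and positive linear coefficients.
This family is elementary. Taking all $\theta_i=t^{1/p}$ shows that $\tau(T)\ge|T|/p>0$.
By Theorem \ref{thm:four}, $\U$ is inadmissible for $d\ge3$.

(iv) {\it Poisson graphical models.}
Let $a(x)=\exp(-\sum_{i<j}b_{ij}x_ix_j)/\prod_ix_i!$ with known $b_{ij}\ge0$.
Then $\ot(\{i\})\le1$, and $g(\theta)\le e^{|\theta|}$ gives $\ut(\{1,2\})\ge2$.
This contradicts (\ref{eq:tail}), so $\U$ is inadmissible for $d\ge2$.
For $b_{ij}=0$ this is the inadmissibility result of Clevenson and Zidek (1975).

\section{Appendix}
Throughout, $C$ and $c$ denote positive constants that may change from line to line, and $\nabla_iu(x)=u(x+e_i)-u(x)$.
Inequalities between vectors are coordinatewise.
If $0<\theta\le\theta'\in\Theta$, then $\theta\in\Theta$.
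For $0<t<1$, every point of $t\cT$ lies below some point of $\Theta$, and so it is the limit of a decreasing sequence in $\Theta$.

The following lemma is a form of the identity of Hudson (1978).

\begin{lem}
\label{lem:hudson}
Let $J_1,\dots,J_d$ be functions on $\mathbb N_0^d$ such that $J_i$ and $J_i^2/c_i$ are bounded. Put $\delta_i(x)=\U_i(x)-J_i(x-e_i)$ and ${\rm div}\,J(x)=\sum_i\{J_i(x)-J_i(x-e_i)\}$.
At every $\theta$ where $\U$ has finite risk,
\[
E[L(\delta,\theta)]-E[L(\U,\theta)]=E\Big[\sum_{i=1}^d\frac{J_i(X)^2}{c_i(X)}-2\,{\rm div}\,J(X)\Big].
\]
\end{lem}

\pf{}
Shifting the summation index gives $E[f(X-e_i)/\theta_i]=E[f(X)/c_i(X)]$ whenever the right side converges absolutely.
The $i$th term of the loss difference is $(J_i^2-2c_iJ_i)(X-e_i)/\theta_i+2J_i(X-e_i)$, and the result follows.
\epf

\pf{ of Theorem \ref{thm:moment}}
Haviland's (1936) theorem states that a linear functional on polynomials is integration against a nonnegative measure on a closed set $K\subset\mathbb R^d$ if and only if it is nonnegative on every polynomial that is nonnegative on $K$.
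Hence there is a polynomial $Q(\theta)=\sum_{x\in B}Q_x\theta^x$, where $B=\{x:|x|\le n\}$ for some $n$, such that $Q\ge0$ on $\cT$ and $\sum_{x\in B}Q_x/a(x)<0$.

Choose $\eta>0$ so that $Q_x/a(x)+\eta$ sums to zero over $B$.
The nearest-neighbor graph on $B$ is connected.
So there is a $J$, with $J_i(x)=0$ unless $x+e_i\in B$, whose divergence is $Q_x/a(x)+\eta$ on $B$ and zero elsewhere.
By Lemma \ref{lem:hudson} applied to $tJ$, the risk difference multiplied by $g(\theta)$ equals
\[
\sum_{x\in B}a(x)\theta^x\Big\{t^2\sum_i\frac{J_i(x)^2}{c_i(x)}-2t\eta\Big\}-2tQ(\theta).
\]
For small $t>0$, every expression in braces is negative.
\epf

\pf{ of Theorem \ref{thm:path}}
Let $\varphi_n=(\ep_0+\dots+\ep_n)/S^2\le1/S$, let $\varphi_{-1}=0$, and put $J_i(x)=\varphi_{|x|}q_i(x)$.
Then $0\le J_i\le\min\{c_i,1/S\}$. So (\ref{eq:path}) is nonnegative and Lemma \ref{lem:hudson} applies.
For $|x|=n$, let $q(x)=P(Z_n=x)$.
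We have $\sum_iq_i(x)=q(x)$, and also $\sum_iq_i(x-e_i)=q(x)$ if $n\ge1$. Therefore
\[
{\rm div}\,J(x)=(\varphi_n-\varphi_{n-1})q(x)=\frac{\ep_nq(x)}{S^2},\qquad
\sum_i\frac{J_i(x)^2}{c_i(x)}\le\frac{\ep_nq(x)}{S^2}.
\]
The risk difference is at most $-S^{-2}E[\ep_{|X|}q(X)]<0$.
\epf

\pf{ of Lemma \ref{lem:convex}}
The Cauchy--Schwarz inequality gives $a(x+e_i)^{-2}\le a(x)^{-1}a(x+2e_i)^{-1}$, that is, $c_i(x)\le c_i(x+e_i)$.
The lower bound on $-\log a(x)$ follows from $a(x)\theta^x\le g(\theta)$.
For the upper bound, note that $\theta^x\le e^{I(x)}g(\theta)$ on $\Theta$, and hence on $\frac12\cT$ by dominated convergence. Thus
\[
\frac{2^{-|x|}}{a(x)}=\int(\theta/2)^x\,d\mu\le e^{I(x)}\int g(\theta/2)\,d\mu=e^{I(x)}\sum_y2^{-|y|}=2^de^{I(x)},
\]
as required.
\epf

\pf{ of Proposition \ref{prp:tail}}
By Theorem \ref{thm:moment}, condition (\ref{eq:M}) holds. Lemma \ref{lem:convex} then gives
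\begin{align}
x_i\log c_i(x)\ge\log\frac{a(x-x_ie_i)}{a(x)}\ge I(x)-I(x-x_ie_i)-(|x|+d)\log2. \label{eq:clow}
\end{align}
If $\ut(\{i\})>1$, then (\ref{eq:clow}) shows that $c_i(ne_i)\ge n^\sigma$ for some $\sigma>1$ and all large $n$.
Theorem \ref{thm:path} with $Z_n=ne_i$ contradicts admissibility. This proves (i).

For (ii), we may assume that $T=\{1,\dots,k\}$, and we consider only vectors supported on $T$.
Every $z\in[0,n]^k$ is a convex combination of $0$ and the points $kne_j$, $j\in T$.
So there is a constant $B>0$ such that $I(z)\le Bn\log n$ for all such $z$ and all large $n$.
In particular, all the indices in (\ref{eq:tail}) are finite. Suppose that
\[
\sigma=\ut(T)-\max_{i\in T}\ot(T\setminus\{i\})>2-k.
\]
Let $0<\eta\le1/2$, and let $x$ be a lattice point with $n\le x_j\le(1+\eta)n$ for all $j\in T$.
For each $i\in T$, there are $z,z'\in[0,n]^k$ such that
\[
x-x_ie_i=(1-\eta)\frac{n}{1-\eta}1_{T\setminus\{i\}}+\eta z,\qquad
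(1-\eta^2)n1_T=(1-\eta)x+\eta z'.
\]
By convexity of $I$, uniformly in such $x$ as $n\to\infty$,
\begin{align*}
I(x-x_ie_i)&\le\{\ot(T\setminus\{i\})+\eta B+o(1)\}\,n\log n,\\
I(x)&\ge\{\ut(T)-2\eta B-o(1)\}\,n\log n.
\end{align*}
Fix $\eta$ small enough. Then (\ref{eq:clow}) yields $\sigma'>2-k$ such that $c_i(x)\ge n^{\sigma'}$ for all $i\in T$, all such $x$, and all large $n$.

Let $V_1=1$, and let $V_2,\dots,V_k$ be independent and uniform on $[1,1+\eta/2]$.
As $t$ increases from $0$, the point $(\lfloor tV_1\rfloor,\dots,\lfloor tV_k\rfloor)$ almost surely moves by one unit vector at a time. Let $Z_0,Z_1,\dots$ be its successive values.
If this path visits $x$ and $n=x_1$ is large, then $n\le x_j\le(1+\eta)n$ for $j\in T$.
Moreover, $V_j$ lies in $(x_j/(n+1),(x_j+1)/n)$, an interval of length at most $3/n$.
Hence $q_i(x)\le(3/n)^{k-1}$, and $\ep_l=O(l^{1-k-\sigma'})$ is summable.
Theorem \ref{thm:path} again contradicts admissibility.
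\epf

\pf{ of Theorem \ref{thm:four}}
Suppose that $\U$ is admissible. By Proposition \ref{prp:tail}(i), $\tau(T)\le1$ for $|T|=1$, so (\ref{eq:tail}) applies to every larger $T$.
It gives in turn $\tau(T)\le1$ for $|T|=2$, $\tau(T)\le0$ for $|T|=3$, and $\tau(T)\le-2$ for $|T|=4$.
Since $\tau\ge0$, we must have $d\le3$.
If $d=3$, then $\tau(\{1,2,3\})=0$. By (\ref{eq:tail}), some pair has index $1$, and by (\ref{eq:tail}) again so does one of its elements.
\epf

\pf{ of Corollary \ref{cor:elem}}
The real field with exponentiation is o-minimal (Wilkie, 1996).
Consequently, every definable function of one real variable is eventually monotone (van den Dries, 1998, Chapter 3).
A supremum over a definable set preserves definability, so this applies to $I(t1_T)/(t\log t)$.
The family therefore has regular tails at every sample size, and Theorem \ref{thm:four} applies.
\epf

The admissibility results rest on the next two lemmas. For a positive function $u$ on $\mathbb N_0^d$, let
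\[
\En(u)=\sum_x\sum_{i=1}^dc_i(x)\frac{\{\nabla_iu(x)\}^2}{u(x)}.
\]

\begin{lem}
\label{lem:blyth}
Suppose that the $c_i$ are bounded by a polynomial in $|x|$.
Suppose also that there are positive functions $u_n$ and numbers $t_n\in(0,1)$ such that
\begin{itemize}
\item $u_n(x)\le t_n^{|x|}$, and $u_n/a$ is the moment sequence of a measure $\nu_n$ on $t_n\cT$;
\item $u_n\to1$ pointwise and $\En(u_n)\to0$.
\end{itemize}
Then $\U$ has finite risk and is admissible.
\end{lem}

\pf{}
The risk of $\U$ is $\sum_iE[c_i(X)]-|\theta|$.
It is finite because $\Theta$ is open, and it stays bounded when one coordinate $\theta_i$ decreases to zero.
Let $\delta$ be an estimator whose risk is nowhere larger.
Letting $\theta_i\to0$ shows that $\delta_i(x)=0$ whenever $x_i=0$.
Cancelling these terms from the two risks, we obtain
\begin{align}
\sum_{x,i}a(x+e_i)\theta^x\{\delta_i(x+e_i)-\theta_i\}^2\le\sum_{x,i}a(x+e_i)\theta^x\{c_i(x)-\theta_i\}^2 \label{eq:dom}
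\end{align}
on $\Theta$. This extends to $t_n\cT$, by Fatou's lemma on the left and dominated convergence on the right.
The $\nu_n$-integral of the right side is at most
\[
\sum_{x,i}\{u_n(x)c_i(x)+u_n(x+2e_i)c_i(x+e_i)\}<\infty.
\]
The measure $a(x+e_i)\theta^x\nu_n(d\theta)$ has mass $u_n(x)/c_i(x)$. After normalization, $\theta_i$ has mean $c_i(x)u_n(x+e_i)/u_n(x)$ under it.
Integrating (\ref{eq:dom}) and subtracting the variance terms from both sides gives
\[
\sum_{x,i}\frac{u_n(x)}{c_i(x)}\Big\{\delta_i(x+e_i)-c_i(x)\frac{u_n(x+e_i)}{u_n(x)}\Big\}^2\le\En(u_n).
\]
Letting $n\to\infty$ in each term yields $\delta=\U$.
\epf

\begin{lem}
\label{lem:cut}
There are functions $F_\eta$ on $\mathbb N_0$, defined for small $\eta>0$, each the moment sequence of a probability measure on $(0,e^{-2\eta}]$, such that, as $\eta\to0$, we have $F_\eta\to1$ pointwise and
\[
\mathcal S(F_\eta)=\sum_{n\ge0}(n+1)\log(n+2)\frac{\{F_\eta(n)-F_\eta(n+1)\}^2}{F_\eta(n)}\to0.
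\]
\end{lem}

\pf{}
Let $\ell(n)=(n+1)\log(n+2)$ and $b=\log\log(1/\eta)$. Put $F_\eta=f^2$, where
\[
f(n)=\frac1b\int_\eta^{1/e}\frac{e^{-sn}}{s\log(1/s)}\,ds.
\]
Then $F_\eta$ is a moment sequence of the stated kind.
Splitting the next integral at $s=n^{-1/2}$ for large $n$, we find
\[
0\le f(n)-f(n+1)\le\frac{e^{-\eta n/2}}b\int_0^{1/e}\frac{e^{-sn/2}}{\log(1/s)}\,ds\le\frac{Ce^{-\eta n/2}}{b\,\ell(n)}.
\]
Since $f(0)=1$, this gives $F_\eta\to1$. It also gives
\[
\mathcal S(F_\eta)\le4\sum_n\ell(n)\{f(n)-f(n+1)\}^2\le\frac C{b^2}\sum_n\frac{e^{-\eta n}}{\ell(n)}\le\frac Cb,
\]
which tends to zero.
\epf

We record three facts for the constructions below.
First, let $\M$ be the class of moment sequences of nonzero measures on $(0,\infty)^d$.
It is closed under sums, and under products by coordinatewise multiplication of the variables.
The uniform measure on the simplex shows that it contains
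\[
D(x)=\frac{\prod_ix_i!}{(|x|+d-1)!},\qquad\text{for which}\quad\frac{D(x+e_i)}{D(x)}=\frac{x_i+1}{|x|+d}.
\]
Second, suppose that $u/a\in\M$, with measure $\nu$, and that $u(x)\le t^{|x|}$.
Then $\int g(s\theta)\,d\nu=\sum_xu(x)s^{|x|}<\infty$ for all $0<s<1/t$, so $\nu$ is carried by $t\cT$.
The support condition in Lemma \ref{lem:blyth} is therefore automatic for members of $\M$.
Taking $u=1$ shows that if $1/a\in\M$, then $\Theta$ is nonempty and (\ref{eq:M}) holds.
Third, let $u=v_1\cdots v_p$, where $0<v_s(x+e_i)\le d\,v_s(x)$ for all $s$, $i$, and $x$. Telescoping $u(x+e_i)/u(x)-1$ gives
\begin{align}
\frac{(\nabla_iu)^2}u\le C\sum_{s=1}^p\frac u{v_s}\,\frac{(\nabla_iv_s)^2}{v_s}, \label{eq:prod}
\end{align}
with $C$ depending only on $d$ and $p$.

\pf{ of Theorem \ref{thm:three}}
Let $\psi(y)=\int_1^\infty t^ye^{-t}dt$ and $\Psi(y)=\psi(y)+\psi(-y)$. Write $\xi=\min\{x_1,x_2\}$ and $h=|x_1-x_2|$.
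Then $1/a(x)=D(x)^2\Psi(x_1-x_2)$ belongs to $\M$.
We have $h!/e\le\psi(h)\le h!$ and $\psi(-h)\le1/e$, so $-\log a(x)=\log h!+O(|x|+1)$.
By Lemma \ref{lem:convex}, the tails are regular. Indeed, $\tau(T)=1$ if $T$ contains exactly one of $1$ and $2$, and $\tau(T)=0$ otherwise.

Put $\beta_i(x)=\{(x_i+1)/(|x|+3)\}^2$. Then $c_3=\beta_3$, and for $i=1,2$,
\begin{align}
c_i(x)\le
\begin{cases}
C\beta_i(x)/(h+1)&\text{if }x_i<\max\{x_1,x_2\},\\
C\beta_i(x)(h+1)&\text{otherwise.}
\end{cases} \label{eq:c3}
\end{align}
Let $F_1,F_2,F_3$ be three functions from Lemma \ref{lem:cut}, and write $\|F\|=\sum_nF(n)<\infty$. Define
\[
v(x)=\frac{\psi(x_1-x_2)F_1(x_2)+\psi(x_2-x_1)F_1(x_1)}{\Psi(x_1-x_2)},\qquad u(x)=v(x)F_2(x_3)F_3(|x|).
\]
Then $u/a\in\M$, and $u(x)\le F_3(|x|)\le t^{|x|}$ for some $t<1$. Also $F_1(\xi)/2\le v(x)\le F_1(\xi)$, so (\ref{eq:prod}) applies.
We bound the contributions of the three factors to $\En(u)$.

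Let $\Delta(\xi)=F_1(\xi)-F_1(\xi+1)$, which is positive and nonincreasing. We have
\[
0\le F_1(\xi)-v(x)=\frac{\psi(-h)}{\Psi(h)}\{F_1(\xi)-F_1(\xi+h)\}\le\frac h{h!}\Delta(\xi).
\]
In the first case of (\ref{eq:c3}), adding $e_i$ changes $(\xi,h)$ to $(\xi+1,h-1)$, so $|\nabla_iv|\le2\Delta(\xi)$.
In the second case it changes $(\xi,h)$ to $(\xi,h+1)$, so $|\nabla_iv|\le\Delta(\xi)(h+1)/h!$.
Furthermore, $\nabla_3v=0$, and $\sum_{x_3}\beta_i(x)\le(x_i+1)^2/(2\xi+h+2)$ for $i=1,2$.
The contribution of $v$ is therefore at most
\[
C\sum_{\xi\ge0}\frac{\Delta(\xi)^2}{F_1(\xi)}\sum_{h\ge0}\Big\{\frac{(\xi+1)^2}{(h+1)(2\xi+h+2)}+\frac{(h+1)^3(\xi+h+1)}{(h!)^2}\Big\}\le C\mathcal S(F_1),
\]
because the inner sum is at most $C(\xi+1)\log(\xi+2)$.

For fixed $x_3$, we have $\sum_{x_1,x_2}v(x)c_3(x)\le2\|F_1\|(x_3+1)$.
So the factor $F_2(x_3)$ contributes at most $C\|F_1\|\mathcal S(F_2)$.
Finally, the triple $(\xi,x_3,|x|)$ determines $x$ up to exchanging $x_1$ and $x_2$, and $c_i(x)\le C(|x|+1)$.
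So the factor $F_3(|x|)$ contributes at most $C\|F_1\|\|F_2\|\mathcal S(F_3)$. Altogether,
\[
\En(u)\le C\{\mathcal S(F_1)+\|F_1\|\mathcal S(F_2)+\|F_1\|\|F_2\|\mathcal S(F_3)\}
\]
with an absolute constant $C$.
Choosing $F_1$, then $F_2$, and then $F_3$, we obtain a sequence of functions $u$ with $\En(u)\to0$ and $u\to1$ pointwise.
Lemma \ref{lem:blyth} completes the proof.
\epf

\pf{ of Theorem \ref{thm:bdd}}
Since $\Theta$ is bounded and $g\ge a(0)$, we have $I(y)\le C(|y|+1)$, and all tail indices vanish.
Necessity follows from Theorems \ref{thm:moment} and \ref{thm:four}.

Conversely, suppose that $d\le2$ and (\ref{eq:M}) holds.
Then $c_i(x)\le\sup_{\theta\in\Theta}\theta_i$, so $\sum_{|x|=n}\sum_ic_i(x)\le C(n+1)$.
Let $u(x)=F_\eta(|x|)$, and let $\rho$ be the measure with moments $F_\eta$.
Then $u/a$ is the moment sequence of the image of $\rho\times\mu$ under $(t,\theta)\mapsto t\theta$, which is carried by $e^{-2\eta}\cT$.
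Since $\En(u)\le C\mathcal S(F_\eta)$, Lemmas \ref{lem:blyth} and \ref{lem:cut} give admissibility.
\epf

The family in Theorem \ref{thm:irr}(ii) is an infinite product of blocks, which we now describe.
Let $d\ge3$ and $(d-2)/(d-1)<\ka<1$. Let $0<w<1$, and let $R$ be a power of two.
For $t\in\{1,2,4,\dots,R\}$, put $w_1=1$ and $w_t=we^{-t}$ if $t\ge2$. For integers $y$, let
\[
\psi(y)=\sum_tw_t\,t^{\ka y},\qquad\lambda(y)=\psi(y+1)/\psi(y).
\]
The function $\lambda$ is nondecreasing, and $1\le\lambda\le R^\ka$.
Let $T$ be a set of $k\ge1$ coordinates, and put
\[
\xi=\min_{j\in T}x_j,\qquad n_j=x_j-\xi,\qquad h=\sum_{j\in T}n_j,\qquad y_j=\sum_{l\in T}x_l-kx_j=h-kn_j.
\]
Define
\[
A(x)=\frac1k\sum_{j\in T}\psi(y_j),\qquad v(x)=\frac1{kA(x)}\sum_{j\in T}\psi(y_j)e^{-x_j/R}.
\]
Since $y_j$ is linear in $x$, both $A$ and $Av$ belong to $\M$. Since $\max_jy_j=h\le|x|$, we have
\begin{align}
\frac{A(x+e_i)}{A(x)}\le\lambda(h)\le\lambda(|x|),\qquad\frac{e^{-\xi/R}}k\le v(x)\le e^{-\xi/R}. \label{eq:Av}
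\end{align}
Let $x_{[j]}$ denote the $j$th largest coordinate of $x$, with $x_{[d+1]}=0$, and let
\[
G_i(x)=\frac{A(x+e_i)}{A(x)}\frac{\{\nabla_iv(x)\}^2}{v(x)},\qquad
H(x)=\sum_{i\in T}\Big(\frac{x_i+1}{|x|+d}\Big)^{2d+1}G_i(x).
\]

\begin{lem}
\label{lem:block}
\begin{enumerate}
\item[(i)] For $y\ge0$, we have $\lambda(y)\le8(1+y)^\ka$.
\item[(ii)] Fix $\ka$, $w$, and $\gamma>0$. Then $\sum_xH(x)(1+|x|)^2<\infty$ for all large $R$, and
\[
\lim_{R\to\infty}\sum_xH(x)e^{-\gamma x_{[k+1]}}=0.
\]
\end{enumerate}
\end{lem}

\pf{}
The ratio $\lambda(y)$ is the mean of $t^\ka$ under the probabilities $\pi_y(t)=w_tt^{\ka y}/\psi(y)$. For $t<R$,
\begin{align}
(w/e)\,2^{\ka y}e^{-t}\le\pi_y(2t)/\pi_y(t)\le2^{\ka y}e^{-t}. \label{eq:ratio}
\end{align}
The right side is less than $1/4$ when $t\ge2(y+1)$.
Hence $t$ has mean at most $8(y+1)$, and (i) follows from Jensen's inequality.

In the proof of (ii), $R$ is large, and constants may depend on $d,\ka,w,\gamma$ but not on $R$ or $x$.

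{\it Step 1: bounds on $\psi$.}
Since $\ka>1/2$, the left side of (\ref{eq:ratio}) is at least $(w/e)e^{y/12}$ when $t\le\ka y/2$.
For large $y$ this exceeds $2$, so $\pi_y$ gives probability at least $1/2$ to $t\ge\min\{\ka y/2,R\}$. We conclude that
\begin{align}
\lambda(y)\ge c\min\{1+y,R\}^\ka\quad(y\ge0),\qquad\sum_{t<R}\pi_y(t)\le Ce^{-y/12}\quad(y\ge4R). \label{eq:lam}
\end{align}
Put $\Lambda=\min\{1+h,R\}^\ka$.
If $h$ exceeds a suitable constant, then $\lambda(y)\ge c\Lambda\ge2$ for $y\ge h/2$.
In that case, for $1\le n\le h$,
\begin{align}
\frac{\psi(h-kn)}{\psi(h)}\le(c\Lambda)^{-p},\qquad p=\min\{kn,\lfloor h/2\rfloor\}\ge\max\{k,n/3\}. \label{eq:psi}
\end{align}
It follows that $n\psi(h-kn)/\psi(h)\le C\Lambda^{-k}$, and this bound is trivial for bounded $h$. Therefore
\begin{align}
0\le1-e^{\xi/R}v(x)\le\frac1R\sum_{j\in T}n_j\frac{\psi(h-kn_j)}{\psi(h)}\le\frac C{R\Lambda^k}. \label{eq:v}
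\end{align}

{\it Step 2: a pointwise bound.} We claim that, for $i\in T$,
\begin{align}
G_i(x)\le CR^{-2}\Lambda^{1-k}e^{-x_i/R}. \label{eq:G}
\end{align}
This is immediate for $k=1$, when $A$ is constant and $v=e^{-x_i/R}$.
Let $k\ge2$. Adding $e_i$ changes $\Lambda$ by at most a bounded factor.

Suppose that $x_i$ is the unique smallest coordinate in $T$.
Then adding $e_i$ changes $(\xi,h)$ to $(\xi+1,h+1-k)$.
By (\ref{eq:lam}), $A(x+e_i)/A(x)\le k\psi(h+1-k)/\psi(h)\le C\Lambda^{1-k}$.
By (\ref{eq:v}), $|\nabla_iv|\le CR^{-1}e^{-\xi/R}$. This gives (\ref{eq:G}).

Otherwise, adding $e_i$ leaves $\xi$ unchanged, and (\ref{eq:v}) gives $|\nabla_iv|\le CR^{-1}\Lambda^{-k}e^{-\xi/R}$.
Since $A(x+e_i)/A(x)\le8\Lambda$, we obtain (\ref{eq:G}) when $n_i\le4R$.

It remains to treat $n_i>4R$, in which case $h\ge n_i>4R$.
Regard $A(x)$ as a sum over the pairs $(j,t)$, and call a pair bad if $j=i$ or $t<R$.
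By (\ref{eq:lam}) and (\ref{eq:psi}), the bad pairs make up a fraction $\alpha\le Ce^{-n_i/12}$ of $A(x)$.
By (\ref{eq:Av}), they make up a fraction at most $k\alpha$ of $(Av)(x)$.
In both sums, adding $e_i$ multiplies each bad term by at most $R^\ka$ and every other term by exactly $R^\ka$.
Hence $|v(x+e_i)/v(x)-1|\le2k\alpha$, and
\[
G_i(x)\le CR^\ka e^{-\xi/R}e^{-n_i/6}\le CR^{-2-k}e^{-x_i/R}.
\]
This proves (\ref{eq:G}).

{\it Step 3: summation.}
Fix $i\in T$ and put $z=(x_i+1)/(|x|+1)\le1$.
Since $z(1+|x|/R)\le2+x_i/R$, we have
\begin{align}
z^le^{-x_i/R}\le C(1+|x|/R)^{-l}\qquad(0\le l\le2d+1). \label{eq:z}
\end{align}
Taking $l=2d+1$ shows that $\sum_xH(x)(1+|x|)^2<\infty$.

Next let $h^*=\sum_{j\le k}(x_{[j]}-x_{[k]})$.
If $\xi>x_{[k+1]}$, then $T$ consists of the $k$ largest coordinates and $h=h^*$.
If $\xi\le x_{[k+1]}$, then $(1+h)(1+x_{[k+1]})\ge1+x_i\ge z(1+h^*)$. In both cases
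\[
\Lambda^{1-k}\le z^{-d}(1+x_{[k+1]})^d\min\{1+h^*,R\}^{-\ka(k-1)}.
\]
For $k\ge2$, the number of points $x$ with given values of $x_{[k]}$, $h^*$, and $x_{[k+1]}$ is at most $C(1+h^*)^{k-2}(1+x_{[k+1]})^d$.
We use (\ref{eq:G}) and (\ref{eq:z}) with $l=d+1$, and we sum first over $x_{[k+1]}$. This gives
\begin{align*}
\sum_xH(x)e^{-\gamma x_{[k+1]}}
&\le\frac C{R^2}\sum_{n,h^*\ge0}\frac{(1+h^*)^{k-2}}{\min\{1+h^*,R\}^{\ka(k-1)}}\Big(1+\frac{n+h^*}R\Big)^{-d-1}\\
&\le CR^{(k-1)(1-\ka)-1}.
\end{align*}
For $k=1$, only $h^*=0$ occurs and the same final bound holds.
The exponent is negative because $(d-1)(1-\ka)<1$.
\epf

\pf{ of Theorem \ref{thm:irr}}
Let $\ka^*=(d-2)/(d-1)$.
Convexity of $I$ gives $\ot(T)\le\sum_{j\in T}\ot(\{j\})$.
Under the hypothesis of (i), the right side of (\ref{eq:tail}) for $T=\{1,\dots,d\}$ is therefore less than $2-d+(d-1)\ka^*=0$.
So (\ref{eq:tail}) fails, and (i) follows.

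For (ii), list the nonempty sets of coordinates in order of nonincreasing size. Repeat this list indefinitely to obtain $T_1,T_2,\dots$, and call each repetition a round.
Let $k_s=|T_s|$, and let $1>\ka_1>\ka_2>\cdots$ tend to $\ka^*$.
We choose numbers $W_s$ and block parameters $w^{(s)},R_s$ inductively.
The objects of the block with parameters $(T_s,\ka_s,w^{(s)},R_s)$ are denoted by $\psi_s,\lambda_s,A_s,v_s,H_s$, and we put $P_s=\prod_{s'<s}R_{s'}$.
At stage $s$ we make three choices, in this order.
\begin{itemize}
\item[(a)] Choose an integer $W_s$ with $\log W_s\ge P_s$. If $s\ge2$, require also that $W_s>W_{s-1}$ and
\[
P_{s-1}\sum_{|x|>W_s}H_{s-1}(x)(1+|x|)^2\le2^{-s}.
\]
\item[(b)] Choose $w^{(s)}$ so small that $\psi_s(W_s+1)\le1+2^{-s}$ for every value of $R_s$.
\item[(c)] Choose $R_s\ge s$ so large that $\sum_xH_s(x)(1+|x|)^2<\infty$ and
\[
P_s\sum_xH_s(x)\exp(-x_{[k_s+1]}/P_s)\le2^{-s}.
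\]
\end{itemize}
Choices (a) and (c) are possible by Lemma \ref{lem:block}(ii). Choice (b) is possible because $\sum_tt^{W_s+1}e^{-t}<\infty$. Define
\[
\frac1{a(x)}=D(x)^{2d+1}\prod_{s=1}^\infty A_s(x).
\]
By (b), both $A_s(x)$ and $\lambda_s(|x|)$ lie in $[1,1+2^{-s}]$ when $|x|\le W_s$, so the product converges.
Each $A_s-1$ belongs to $\M$. Expanding the product over finite sets of indices therefore shows that $1/a\in\M$.

If $W_s<|x|\le W_{s+1}$, then Lemma \ref{lem:block}(i) and (a) give
\begin{align}
\prod_{s'\ge1}\lambda_{s'}(|x|)\le P_s\cdot8(1+|x|)^{\ka_s}\cdot3\le24(1+|x|)^{\ka_s}\log|x|\le24(1+|x|)^2. \label{eq:poly}
\end{align}
By (\ref{eq:Av}), the left side bounds $c_i(x)$. Thus $c_i(x)\le|x|^{\ka^*+o(1)}$ as $|x|\to\infty$.
Consequently $I(ne_i)\le-\log a(ne_i)\le\{\ka^*+o(1)\}n\log n$, and $\ot(\{i\})\le\ka^*$.

Now let $u$ be the product of the $v_s$ over one round.
Then $u/a\in\M$, since each factor $A_s$ of that round is replaced by $A_sv_s$.
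The singletons in the round ensure that $u(x)\le t^{|x|}$ for some $t<1$.
Since $e^{-|x|/R_s}\le v_s(x)\le1$, we have $u\to1$ pointwise along the rounds.

Let $s$ belong to the round.
If $k_s<d$, a set formed by the $k_s+1$ largest coordinates of $x$ occurs earlier in the same round. Hence, by (\ref{eq:Av}),
\[
u(x)/v_s(x)\le\exp(-x_{[k_s+1]}/P_s),
\]
and this is trivially true if $k_s=d$.
In the product formula for $c_i(x)$, the blocks before $s$ contribute a factor at most $P_s$.
The blocks after $s$ contribute at most $3$ if $|x|\le W_{s+1}$, and at most $24(1+|x|)^2$ otherwise by (\ref{eq:poly}).
Summing over the $s$ in the round, we obtain from (\ref{eq:prod}), (a), and (c) that
\[
\En(u)\le C\sum_sP_s\Big\{3\sum_xH_s(x)e^{-x_{[k_s+1]}/P_s}+24\sum_{|x|>W_{s+1}}H_s(x)(1+|x|)^2\Big\}\le15\,C\sum_s2^{-s},
\]
where $C$ depends only on $d$. This tends to zero along the rounds.
By Lemma \ref{lem:blyth}, $\U$ has finite risk and is admissible.
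Part (i) then shows that $\max_i\ot(\{i\})=\ka^*$.
\epf

\end{document}
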